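# Which Noise Lets Stochastic Gradient Descent Smooth Nonconvex Functions? A Classification by Tails, Symmetry, and Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise in stochastic gradient descent (SGD) is often said to smooth the objective function. We determine which noise distributions do so in an operational sense: they let unmodified SGD find approximately stationary points of every Lipschitz function. Consider centered additive noise with a smooth density and tail index $\alpha>1$, in dimension at least three, and let $\theta$ be the ratio of the Lipschitz constant to the noise scale. First, we show that the best achievable relative accuracy decays in $\theta$ with an explicit exponent $\gamma$. It is $0$ if $\alpha\le2$ or the covariance is anisotropic. Otherwise it is $\min\{(\alpha-2)/2,1\}$ for asymmetric noise and $\min\{(\alpha-2)/2,2\}$ for symmetric noise. Second, under mild regularity conditions, we show that the accuracy at batch size $b$ is $\min\{1,\theta^\gamma+b\theta^2\}$ up to a factor $\theta^{o(1)}$. Third, we describe both sides of this threshold. Above it, SGD satisfies a finite-time descent inequality that contains no smoothness constant. Below it, for every learning rate, there is a function on which SGD climbs to infinity.

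## 1 Introduction

### 1.1 Background

SGD updates its parameter by $x_{t+1}=x_t-\eta(\nabla f(x_t)+\omega_t)$, where $\eta$ is the learning rate and $\omega_t$ is centered noise. Kleinberg et al. (2018) observed that $y_t:=x_t-\eta\nabla f(x_t)$ satisfies
$$\mathbb E_{\omega_t}[y_{t+1}]=y_t-\eta\nabla\hat f(y_t),\qquad \hat f(y):=\mathbb E f(y-\eta\omega_t).\tag{1}$$
On average, a step of SGD is therefore a gradient step on a convolution of $f$.

Explicit convolution is a proven tool for nonsmooth convex problems (Duchi et al., 2012) and for graduated optimization (Hazan et al., 2016). Sato and Iiduka (2023) used (1) to interpret learning rate and batch size schedules as implicit graduated optimization. They also asked which distributions are able to smooth a function, and showed that $\hat f$ exists whenever the tail index exceeds the growth order of $f$. For Lipschitz functions this admits every tail index $\alpha>1$. Their convergence analysis, like that of Kleinberg et al., assumes that $\nabla f$ is already Lipschitz.

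**Nonsmooth optimization.** Without that assumption, the standard goal is a $(\delta,\epsilon)$-stationary point, at which some average of the gradients within distance $\delta$ has norm at most $\epsilon$ (Goldstein, 1977; Zhang et al., 2020). Cutkosky et al. (2023) reach one with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients, using momentum, clipping, and randomized evaluation points. Kornowski (2026) gives tight lower bounds, and Liu et al. (2024) treat heavy tails by clipping. Unmodified SGD converges on weakly convex and on tame functions (Davis and Drusvyatskiy, 2019; Davis et al., 2020). The subgradient method can fail on general Lipschitz functions (Daniilidis and Drusvyatskiy, 2020).

**Noise-induced transport.** Noise out of equilibrium can drive a particle against a force. This is the ratchet effect (Reimann, 2002), and it is known to occur for Lévy noise (Dybiec et al., 2008). Related phenomena are the dependence of heavy-tailed metastability on the widths of basins (Imkeller and Pavlyukevich, 2008) and the circulation caused by anisotropic gradient noise (Chaudhari and Soatto, 2018). Our lower bounds use these mechanisms.

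### 1.2 Motivation

Equation (1) alone gives no benefit. The noise that defines $\hat f$ also moves the iterate by the full width $w$ of the kernel. If $f$ is $L_f$-Lipschitz, then $\hat f$ can have curvature of order $L_f/w$. The descent lemma for $\hat f$ then loses about $(L_f/w)(w^2+\eta^2L_f^2)\ge2\eta L_f^2$ per step, and it gains at most $\eta L_f^2$. The resulting bound is vacuous for every choice of parameters.

We therefore put the question of Sato and Iiduka in operational form: *which noise distributions can replace the smoothness assumption in the analysis of SGD, and to what accuracy?*

### 1.3 Contributions

**Classification of smoothing noise (Section 3).** We find the exact accuracy exponent of every distribution in our class (Theorem 3.1). It depends only on the tail index, on isotropy of the covariance, and on central symmetry. It has transitions at $\alpha=2$, $4$, and $6$. We also determine the effect of the batch size.

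**SGD's smoothing property (Section 4).** We prove a finite-time descent inequality on arbitrary Lipschitz functions (Theorem 4.1). It holds for all isotropic noise in our class with a moment of order greater than two.

**Failure of implicit smoothing (Section 5).** We construct matching examples on which SGD moves uphill forever (Theorem 5.1). They cover tail indices $\alpha\in(1,2)$, for which $\hat f$ exists and is smooth.

Our results concern stationarity and constant learning rates. Their constants depend on the noise distribution, and hence on the dimension.

## 2 Preliminaries

**Notation and assumptions.** Let $|\cdot|$ be the Euclidean norm and $B(x;\delta)$ the open ball. The Goldstein measure of stationarity is
$$|\nabla f(x)|_\delta:=\inf\big\{|v|:\ v\in\operatorname{conv}\{\nabla f(y):y\in B(x;\delta),\ \nabla f(y)\text{ exists}\}\big\}.$$

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is $L_f$-Lipschitz and bounded below.

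**Assumption 2.2.** SGD with batch size $b\ge1$ and noise scale $\tau>0$ is
$$x_{t+1}=x_t-\eta\Big(g(x_t,z_t)+\frac\tau b\sum_{i=1}^b\xi_{t,i}\Big).$$
The $z_t$ are i.i.d., the $\xi_{t,i}$ are i.i.d. with law $\mu$, and the two families are independent. The measurable map $g$ satisfies $|g|\le L_f$, and $\mathbb E g(x,z_t)=\nabla f(x)$ wherever the gradient exists.

**Assumption 2.3.** The law $\mu$ has mean zero and tail index
$$\alpha:=\sup\{\beta:\mathbb E|\xi|^\beta<\infty\}\in(1,\infty].$$
It has a $C^\infty$ density $p$ with $\int(1+|z|)|\nabla^jp(z)|\,dz<\infty$ for all $j\ge0$.

Examples are Gaussian laws, Student and isotropic stable laws with $\alpha>1$, and any centered law with $\alpha>1$ convolved with an arbitrarily small Gaussian. We use the following terms.

- $\mu$ is *isotropic* if its covariance is finite and a multiple of $I_d$. Rotation invariance is not required.
- $\mu$ is *symmetric* if $\xi$ and $-\xi$ have the same law.
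- $\mu$ is *skewed* if $\mathbb E|\xi|^3<\infty$ and $\mathbb E(e\cdot\xi)^3\ne0$ for some $e$.
- $\mu$ has a *power tail* if $\mathbb P(|\xi|>t)\asymp t^{-\alpha}$ as $t\to\infty$.

Throughout, $\theta:=L_f/\tau$.

## 3 Theory of smoothing noise

We measure a distribution by the error that remains when the learning rate is optimally tuned and time is unlimited.

**Definition 3.1 (Accuracy threshold).**
$$\epsilon_*(\theta,b):=\frac1{L_f}\ \inf_{\eta>0}\ \sup_{f,g,x_0}\ \limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}\mathbb E|\nabla f(x_t)|_\delta^2\Big)^{1/2}.$$

Rescaling shows that this number does not depend on $\delta>0$, and that it depends on $L_f$ and $\tau$ only through $\theta$. It is at most $1$. If the noise smooths, then $\epsilon_*$ should vanish as the noise grows, that is, as $\theta\to0$.

**Definition 3.2 (Smoothing exponent).**

| Noise law $\mu$ | $\gamma(\mu)$ |
|---|---|
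| $\alpha\le2$, or not isotropic | $0$ |
| $\alpha>2$, isotropic, not symmetric | $\min\{(\alpha-2)/2,\ 1\}$ |
| $\alpha>2$, isotropic, symmetric | $\min\{(\alpha-2)/2,\ 2\}$ |

The following is our main result. Appendix C derives it from Theorems 4.1 and 5.1.

**Theorem 3.1 (Classification).** *Let $d\ge3$, and let Assumptions 2.1–2.3 hold.*

*(i) We have*
$$\liminf_{\theta\to0}\frac{\log\epsilon_*(\theta,1)}{\log\theta}=\gamma(\mu).$$

*(ii) If $\alpha<2$, or if $\mu$ has finite variance and is not isotropic, then*
$$\limsup_{\theta\to0}\ \inf_{b\ge1}\epsilon_*(\theta,b)>0.$$

*(iii) Suppose that $\alpha=\infty$ or that $\mu$ has a power tail. If $\mu$ is isotropic with $\alpha>4$, suppose also that it is symmetric or skewed. Then, as $\theta\to0$, uniformly in $b\ge1$,*
$$\epsilon_*(\theta,b)=\theta^{o(1)}\min\big\{1,\ \theta^{\gamma(\mu)}+b\theta^2\big\}.$$

The theorem has three consequences.

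**1. Existence of the convolution is not the right criterion.** The function $\hat f$ exists for every $\alpha>1$, but a polynomial gain requires $\alpha>2$. Symmetric isotropic noise attains the best exponent exactly when $\alpha\ge6$. No distribution in our class has a better exponent than the isotropic Gaussian.

**2. Mini-batching does not repair the noise.** Averaging makes finite-variance noise look Gaussian. Nevertheless, the term $\theta^\gamma$ in (iii) does not decrease with $b$.

**3. Learning rate and batch size play different roles.** Lowering $\eta$ and raising $b$ both narrow the kernel in (1). Lowering $\eta$ costs only time, as Theorem 4.1 will show. When $\gamma>0$, raising $b$ beyond the critical size $\theta^{\gamma-2}$ worsens the achievable accuracy.

## 4 SGD's smoothing property

For isotropic noise we can absorb the variance into $\tau$. The next theorem is proved in Appendix A.

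**Theorem 4.1 (Descent without smoothness).** *Let Assumptions 2.1–2.3 hold, with $\operatorname{Cov}\xi=I_d$ and $\mathbb E|\xi|^\beta<\infty$. Assume that $\beta\in(2,4]$, or that $\beta\in(2,6]$ and $\mu$ is symmetric. There is $C=C(\mu,\beta)$ such that, for all $\theta\le1/2$, $\eta,\delta>0$, and $b,T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(x_t)|_\delta^2\le\frac{8(f(x_0)-\inf f)}{\eta T}+C\left[\Big(\frac{\eta\tau^2}{b\delta}\Big)^2+\frac{\tau^2\log(T/\theta)}{bT}+L_f^2\big(\theta^{\beta-2}+b^2\theta^4\big)\log^4\frac1\theta\right].$$

Suppose that $\epsilon^2$ exceeds the last term by a large constant factor. With $\eta\asymp b\delta\epsilon/\tau^2$, a uniformly chosen iterate has mean squared Goldstein measure at most $\epsilon^2$ after
$$bT=O\Big(\frac{(f(x_0)-\inf f)\,\tau^2}{\delta\epsilon^3}\Big)+\tilde O\Big(\frac{\tau^2}{\epsilon^2}\Big)$$
samples. The leading term has the dependence on $\delta$ and $\epsilon$ obtained by Cutkosky et al. (2023), here with no change to SGD.

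The proof views the step against $\nabla f$ and the small noise increments as an approximation of a reversible diffusion. Large increments are treated separately, as occasional injections of energy. This produces the term $\theta^{\beta-2}$. Symmetric noise admits one further cancellation, which uses the fact that $\nabla f$ is curl-free.

## 5 Failure of implicit smoothing

**Definition 5.1.** For given $\theta$ and $b$, SGD *climbs at level $\epsilon$* if the following holds for every $\eta,\delta>0$. There are $f$ satisfying Assumption 2.1 and $x_0$ such that, with $g=\nabla f$ and with probability at least $1/2$,
$$f(x_t)\to+\infty\quad\text{and}\quad|\nabla f(x_t)|_\delta\ge\epsilon L_f\ \text{ for all }t\ge0.$$

Climbing at level $\epsilon$ implies $\epsilon_*\ge\epsilon/\sqrt2$. The next theorem is proved in Appendix B.

**Theorem 5.1 (Four obstructions).** *Let $d\ge3$, and let Assumption 2.3 hold. In each case below, SGD climbs at level $c\epsilon$, where $c>0$ does not depend on $\theta$ or $b$.*

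*(a) Discreteness. If $\mu$ has finite variance, take $\epsilon=\min\{1,b\theta^2\}$.*

*(b) Anisotropy. If $\mu$ has finite variance and is not isotropic, take $\epsilon=1$.*

*(c) Asymmetry. If $\mu$ is not symmetric and $b=1$, or if $\mu$ is skewed and $b$ is arbitrary, take $\epsilon=\theta$, for all small $\theta$.*

*(d) Heavy tails. If $\alpha<2$, take $\epsilon=1$. If $2\le\alpha<\infty$, take $\epsilon=\theta^{(\alpha-2)/2+\nu}$ for any fixed $\nu>0$. This holds for all $b$ along a sequence $\theta\to0$ that does not depend on $b$. It holds for all small $\theta$ if $\mu$ has a power tail.*

**Remark 5.1.** The functions are rescaled with $\eta$, and their initial gap is at most $L_f\delta+O(\eta)$. On the climbing event, the iterates move ever deeper into a half-space on which one partial derivative of $f$ is a positive constant. Hence the convolution in (1) also satisfies $\hat f(y_t)\to+\infty$ and $\liminf_t|\nabla\hat f(y_t)|>0$. Each step is on average a gradient step on $\hat f$, and yet SGD increases $\hat f$ without bound.

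## 6 Conclusion

We classified additive noise distributions by their ability to replace smoothness in the analysis of SGD. Anisotropy, heavy tails, asymmetry, and the discreteness of the steps each limit the accuracy. Theorem 4.1 shows that, at the level of exponents, there is no other obstruction. We have not determined the subpolynomial factors or the dependence of the constants on the dimension. Noise whose dominant part depends on the current point also remains open.

## Appendix A. Proof of Theorem 4.1

### A.1 Rescaling and truncation

In this appendix, $\lesssim$ hides constants that depend only on $\mu$ and $\beta$. Measure length in units of $\eta\tau/b$, and put
$$V(x):=\frac{b\,f(\eta\tau x/b)}{\eta\tau L_f},\qquad R:=\frac{b\delta}{\eta\tau}.$$
Then $V$ is $1$-Lipschitz, and SGD becomes $x_{t+1}=x_t-b\theta g_t-S_t$. Here $|g_t|\le1$, $\mathbb E[g_t\mid x_t]=\nabla V(x_t)$, and $S_t=\sum_i\xi_{t,i}$. Define
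$$\Lambda:=\log\frac1\theta,\quad \rho:=(\theta^{(\beta-2)/2}+b\theta^2)\Lambda,\quad s:=C_1(R^{-2}+\theta^2\rho^2\Lambda^2),\quad U(x):=\frac{\theta^2}4|\nabla V(x)|_R^2 .$$
The constant $C_1$ will be taken large, and no implicit constant in the lemmas depends on it.

If $s>\theta^2$, the theorem follows from $|\nabla f|_\delta\le L_f$. We therefore assume $s\le\theta^2$. Then $\theta$, $b\theta^2\Lambda$, and $\rho\Lambda$ are as small as we wish when $C_1$ is large.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, where $\pi:=e^{-2\theta V}$. Translation by $z$ has norm at most $e^{\theta|z|}$ on both $L^2(\pi)$ and $L^2(1/\pi)$. For a kernel $k$, put
$$[k]:=\int|k(z)|e^{2\theta|z|}dz,\qquad[k]_n:=\big[(1+|z|/\sqrt n)\,k\big],\qquad k^*(x):=\sup_{|y|\le\sqrt b}|k(x+y)|.$$
Both kernel norms are submultiplicative under convolution, and
$$\|k*w\|\le[k]\,\|w\|,\qquad\|k*w\|\le\theta^{-1}[k]\,\|\nabla w\|\quad\text{if }\textstyle\int k=0.\tag{2}$$

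Fix a smooth radial cutoff $0\le\chi\le1$ that equals $1$ on $B(0;1)$ and vanishes outside $B(0;2)$. Independently, declare each sample $\xi$ *good* with probability $\chi(\theta\xi)$. A good sample has density $p_1\propto p\,\chi(\theta\,\cdot)$. The moment assumption gives
$$\Big|\int z\,p_1\Big|\lesssim\theta^{\beta-1},\qquad\Big|\int zz^\top p_1-I_d\Big|\lesssim\theta^{\beta-2},\qquad\int|z|^jp_1\lesssim\theta^{\min\{\beta-j,0\}}\quad(j\le5).\tag{3}$$
Write $p_n:=p_1^{*n}$, and let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$.

### A.2 Lemmas for the proof of Theorem 4.1

The first lemma uses IMS localization (Cycon et al., 1987). Zhang et al. (2017) use a related vector-field argument to bound a Cheeger constant.

**Lemma A.1.** *For $w\in H^1(\pi)$, we have $4\langle Uw,w\rangle\le\|\nabla w\|^2+s\|w\|^2$.*

*Proof.* Fix $y$, and let $a:=|\nabla V(y)|_{R/2}$. If $a>0$, convex separation gives a unit vector $e$ with $\partial_eV\ge a$ almost everywhere on $B(y;R/2)$. For $v$ supported in this ball,
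$$2\theta a\|v\|^2\le-\int v^2\partial_e\pi=2\langle v,\partial_ev\rangle .$$
Also, $|\nabla V(x)|_R\le a$ on the ball. Hence $4\langle Uv,v\rangle\le\|\nabla v\|^2$, which is trivially true if $a=0$.

Take a smooth $\psi$ supported in $B(0;R/2)$ with $\int\psi^2=1$ and $\int|\nabla\psi|^2\lesssim R^{-2}$. Apply the inequality to $v=w\,\psi(\cdot-y)$ and integrate over $y$. The cross term vanishes because $\int\psi\nabla\psi=0$, and the claim follows for large $C_1$. ∎

The next proof uses a standard splitting of the density; see, for example, Bally and Caramellino (2016).

**Lemma A.2.** *For $0\le j\le d+5$ and $n\ge1$, we have $[\nabla^jp_n]_n\lesssim n^{-j/2}e^{C\theta^2n}$. The same holds for $\varphi_n$ for all real $n>0$. For $n\ge b$ and $j\le2$, the same bound holds for $[(\nabla^jp_n)^*]$ and for $\sup_z(\nabla^jp_n)^*(z)e^{2\theta|z|}$.*

*Proof.* Let $Y$ have density $p_n$. Good samples satisfy $\theta|\xi|\le2$. So, by (3), each coordinate satisfies $\mathbb E\cosh(C'\theta Y_i)\le e^{C\theta^2n}$ for any fixed $C'$. For a suitable $C'$,
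$$e^{4\theta|y|}\lesssim\sum_i\cosh(C'\theta y_i),\qquad\theta^2|y|^2e^{4\theta|y|}\lesssim\sum_i(\cosh(C'\theta y_i)-1).$$
It follows that
$$\mathbb E\big[(1+|Y|/\sqrt n)^2e^{4\theta|Y|}\big]\lesssim e^{C\theta^2n}.\tag{4}$$
This proves the case $j=0$.

For $j=1$, write $p_1=aq+(1-a)q'$ as a mixture of densities. Here $a\in(0,1)$ and $q$ do not depend on $\theta$, and $q$ is a smooth bump with finite Fisher information. Let $m\sim\operatorname{Bin}(n,a)$ count the summands of $Y$ drawn from $q$.

On $\{m\ge1\}$, distribute the derivative equally among those $m$ summands. This inserts the average of their scores $\nabla\log q$, which has conditional second moment $O(1/m)$. By Cauchy–Schwarz, (4), and $\mathbb E[m^{-1};m\ge1]\lesssim1/n$, this part contributes $O(n^{-1/2}e^{C\theta^2n})$. The part $m=0$ contributes $O(n(1-a+C\theta)^{n-1})$, by differentiating one factor and using Assumption 2.3.

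For $j\ge2$ and $n\ge j$, split $p_n$ into $j$ nearly equal convolution factors and differentiate each once. For $n<j$, use Assumption 2.3 directly. The Gaussian bounds follow by scaling.

The last assertion follows from $\theta\sqrt b\le1$ and the Sobolev inequality
$$k^*(x)\lesssim\sum_{i\le d}b^{(i-d)/2}\int_{B(x;\sqrt b)}|\nabla^ik|.\qquad∎$$

Let $c:=M\theta^2$, with $M$ a sufficiently large constant. Define the discrete and continuous Green functions
$$K:=b\sum_{m\ge1}(1+bc)^{-m}p_{bm},\qquad H:=\int_0^\infty e^{-ct}\varphi_t\,dt .$$
Both have integral $1/c$. Since $b\theta^2\le1$, we can choose $M$ so that $(1+bc)^{-m}\le e^{-(C+2)\theta^2bm}$ for each of the finitely many exponential constants $C$ in our kernel bounds.

**Lemma A.3.** *We have $[(\nabla K)^*]\lesssim\theta^{-1}$ and $[(\nabla^2K)^*]\lesssim\Lambda$. Moreover, $K-H=\kappa_1+\kappa_2$, where both kernels have integral zero, $\kappa_2$ is even, and*
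$$\theta^2[\kappa_1]+\theta[\nabla\kappa_1]\lesssim\rho,\qquad\theta^2[\kappa_2]+\theta^2\big[|z|\nabla\kappa_2\big]\lesssim\rho .$$
*The number $\omega:=\theta[\nabla\kappa_2]$ is arbitrarily small when $C_1$ is large.*

*Proof.* For $j=1,2,3$, the sum $b\sum_m(bm)^{-j/2}e^{-\theta^2bm}$ is $O(\theta^{-1})$, $O(\Lambda)$, and $O(b^{-1/2})$, respectively. With Lemma A.2, this proves the bounds on $K$.

Write $K-H=\kappa_N+\kappa_G$, where
$$\kappa_N:=b\sum_m(1+bc)^{-m}(p_{bm}-\varphi_{bm}).$$
Both parts have integral zero, and $\kappa_G$ is even.

*The Gaussian part.* The kernel $\kappa_G$ is the error of a Riemann sum. For $m\ge2$ and $t\in[b(m-1),bm]$,
$$|(1+bc)^{-m}-e^{-ct}|\le(1+bc)^{1-m}(bc+mb^2c^2).$$
Together with $\partial_t\varphi_t=\Delta\varphi_t/2$, this gives, for $j\le1$,
$$\big[\nabla^j\big((1+bc)^{-m}\varphi_{bm}-e^{-ct}\varphi_t\big)\big]_{bm}\lesssim m^{-1}(bm)^{-j/2}e^{-\theta^2bm}.$$
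Integrate in $t$ and sum over $m\ge2$. On $[0,b]$, bound the two terms separately. We obtain
$$[\kappa_G]+[|z|\nabla\kappa_G]\lesssim b\Lambda,\qquad[\nabla\kappa_G]\lesssim\sqrt b .$$

*The non-Gaussian part.* We use Lindeberg's identity
$$p_n-\varphi_n=\sum_{i<n}(p_1-\varphi_1)*k_i,\qquad k_i:=p_i*\varphi_{n-1-i}.$$
For $n\ge2$, each $k_i$ satisfies the derivative bounds of Lemma A.2. For $n=1$, the estimates below follow directly from that lemma.

If $\beta\le4$, expand $\nabla^jk_i$ to second order, with integral remainder. By (3), for $j\le1$,
$$[\nabla^j(p_n-\varphi_n)]\lesssim n^{1-j/2}\Big(\frac{\theta^{\beta-1}}{n^{1/2}}+\frac{\theta^{\beta-2}}n+\frac{\theta^{\min\{\beta-3,0\}}}{n^{3/2}}\Big)e^{C\theta^2n}\lesssim\frac{\theta^{\min\{\beta-3,0\}}}{n^{(1+j)/2}}e^{C'\theta^2n}.$$
Summing gives $\theta^2[\kappa_N]+\theta[\nabla\kappa_N]\lesssim\theta^{\min\{\beta-2,1\}}\Lambda\le\rho$. Take $\kappa_1=\kappa_N$ and $\kappa_2=\kappa_G$, so that $\omega\lesssim\theta\sqrt b$.

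If $\beta>4$, then $\mu$ is symmetric. So $\kappa_N$ is even, and the odd moments of $p_1$ vanish. Expanding to third order gives
$$[\nabla^j(p_n-\varphi_n)]_n\lesssim n^{1-j/2}\Big(\frac{\theta^{\beta-2}}n+\frac{\theta^{\min\{\beta-5,0\}}}{n^2}\Big)e^{C\theta^2n}\lesssim\frac{\theta^{\min\{\beta-5,0\}}}{n^{1+j/2}}e^{C'\theta^2n}.$$
The fifth moment appears because of the extra weight in $[\cdot]_n$. Summing gives
$$\theta^2[\kappa_N]+\theta^2[|z|\nabla\kappa_N]\lesssim\theta^{\min\{\beta-3,2\}}\Lambda\le\rho,\qquad\theta[\nabla\kappa_N]\lesssim\theta^{\min\{\beta-4,1\}}.$$
Take $\kappa_1=0$ and $\kappa_2=\kappa_N+\kappa_G$. ∎

Let $\mathsf Tw(x):=\mathbb E[w(x-b\theta g_t)\mid x_t=x]$, and define
$$Qu:=\big(1+b(U-s)\big)\,\mathsf T(p_b*u).$$
This operator preserves positivity. It is bounded on $L^2(\pi)$ because $b\theta\le\sqrt b$ and $[p_b^*]<\infty$. The next lemma is the main estimate.

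**Lemma A.4.** *For all $n\ge0$, we have $\|Q^n\|\lesssim1/s$.*

*Proof.* We first prove that
$$\|u\|\lesssim s^{-1}\|u-Qu\|\qquad\text{for all }u\in L^2(\pi).\tag{5}$$
Put
$$v:=u-Qu,\quad w:=p_b*u,\quad D^2:=\|\nabla w\|^2+s\|w\|^2,\quad E:=\theta D+\|v\|.$$
Since $p_b\in C_c^\infty$, all the norms of $w$ below are finite. Lemma A.1 and $s\le\theta^2$ give $\|Uw\|+s\|w\|\lesssim\theta D$.

*Step 1: regularity.* Let $e:=(1+bc)(u-w)/b$ and $F:=cw+e$. Then $(1+bc)u=w+bF$. Convolving with $p_b$ and iterating gives $w=K*F$.

We have $u-w=(\mathsf T-I)w+b(U-s)\mathsf Tw+v$. Taylor's formula therefore gives
$$e=-\theta\nabla V\cdot\nabla w+(U-s)w+r,\qquad\|r\|\lesssim b\theta^2\big(\theta D+\|(\nabla^2w)^*\|\big)+\|v\|.\tag{6}$$
By Lemma A.3 and $w=K*(cw+e)$, we also have $\|(\nabla^2w)^*\|\lesssim\theta D+\Lambda\|e\|$. Since $b\theta^2\Lambda$ is small, these inequalities imply
$$\|e\|\lesssim E,\qquad\|(\nabla^2w)^*\|\lesssim\Lambda E,\qquad\|r\|\lesssim\rho E+\|v\|.\tag{7}$$
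By (2), it follows that $\|k*F\|\lesssim[k]E$ whenever $\int k=0$.

*Step 2: energy identity.* Let $y:=(\kappa_1+\kappa_2)*F$, so that $w=H*F+y$. Applying $c-\Delta/2$ gives
$$-\tfrac12\Delta w-e=(c-\tfrac12\Delta)y .$$
Multiply by $\pi w$ and integrate by parts. On the left, the derivative of $\pi$ cancels the first term of (6). What remains is
$$\tfrac12\|\nabla w\|^2+s\|w\|^2-\langle Uw,w\rangle-\langle w,r\rangle .$$
Lemma A.1 now gives
$$\tfrac14D^2\le\langle w,r\rangle+c\langle w,y\rangle+\tfrac12\langle\nabla w,\nabla y\rangle-\theta\langle w\nabla V,\nabla y\rangle .$$
By (7) and Lemma A.3,
$$D^2\lesssim\rho\|w\|E+\|w\|\|v\|+(\rho+\omega)DE/\theta+|J(F)|,\tag{8}$$
where $J(F):=\theta\langle w\nabla V,\nabla\kappa_2*F\rangle$.

*Step 3: cancellation.* By (6),
$$F=(c-s)w+r+Uw-\theta\nabla V\cdot\nabla w .$$
For the first two terms, $|J((c-s)w)|\lesssim\theta^3[\kappa_2]\|w\|D\lesssim\rho\|w\|E$ and $|J(r)|\le\omega\|w\|\|r\|$.

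For the other two, put $A:=\pi w$. Since $\nabla A=\pi(\nabla w-2\theta w\nabla V)$,
$$\|A(\cdot+z)-A\|_{L^2(1/\pi)}\le|z|e^{\theta|z|}(D+2\theta\|w\|).\tag{9}$$
Using $|A(x+z)|\le|A(x)|+|A(x+z)-A(x)|$, we get
$$|J(Uw)|\le\theta\iint|\nabla\kappa_2(z)|\,|A(x+z)|\,U(x)|w(x)|\,dx\,dz\lesssim\omega D^2+\rho D(D+\theta\|w\|).$$

For the last term we use that $\nabla V$ is a gradient. In the sense of distributions,
$$\partial_i(\nabla V\cdot\nabla w)=\operatorname{div}(\partial_iV\,\nabla w)+\nabla V\cdot\nabla\partial_iw-\partial_iV\,\Delta w .$$
Consequently $J(\theta\nabla V\cdot\nabla w)=\theta^2I+O(\theta^2[\kappa_2]\|w\|\|\nabla^2w\|)$, where
$$I:=\iint\big(\nabla V(x)\cdot\nabla V(x')\big)\ \nabla\kappa_2(x-x')\cdot A(x)\nabla w(x')\,dx\,dx'.$$
The first factor is symmetric in $(x,x')$, and $\nabla\kappa_2$ is odd. We may therefore replace $A(x)\nabla w(x')$ by its antisymmetric part,
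$$\tfrac12A(x)\big(\nabla w(x')-\nabla w(x)\big)+\tfrac12\big(A(x)-A(x')\big)\nabla w(x).$$
Cauchy–Schwarz and (9) give
$$|I|\lesssim[|z|\nabla\kappa_2]\big(\|w\|\|\nabla^2w\|+D(D+\theta\|w\|)\big).$$

*Step 4: absorption.* Inserting these bounds in (8), and using (7) and Lemma A.3, yields
$$D^2\lesssim\rho\Lambda\|w\|E+\|w\|\|v\|+(\rho+\omega)DE/\theta .$$
By the definition of $s$, we have $\theta\rho\Lambda\|w\|\le C_1^{-1/2}D$. For large $C_1$, all terms without $v$ are absorbed on the left. This leaves
$$D^2\lesssim(\|w\|+D/\theta)\|v\|\lesssim D\|v\|/\sqrt s .$$
Since $b\le\theta^{-2}\le1/s$, we get $\|u\|\le\|w\|+b\|e\|\lesssim\|v\|/s$. This proves (5).

*Step 5: powers.* For $a\in[0,1]$, let $Q_a$ be the operator built from $aV$ and $ag_t$, conjugated by $e^{-a\theta V}$ so that it acts on $L^2(dx)$. Estimate (5) holds uniformly in $a$. The family is norm continuous because $p_b\in C_c^\infty$ and $V$ is Lipschitz.

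Let $\mathcal A$ be the set of $a$ for which $Q_a$ has spectral radius below $1$. It is open, and it contains $0$ because $\|Q_0\|\le1-bs$. For $a\in\mathcal A$, the operator $G_a:=\sum_nQ_a^n$ has norm at most $C/s$, by (5). Positivity gives
$$0\le Q_a^n\le G_a,\qquad(n+1)Q_a^n\le G_a^2 .$$
Thus $\|Q_a^n\|\le(C/s)^2/(n+1)$ on the closure of $\mathcal A$, so $\mathcal A$ is also closed. Hence $1\in\mathcal A$, and $\|Q^n\|\le\|G_1\|\le C/s$. ∎

### A.3 Completion of the proof

Call a step *good* if all $b$ of its samples are good, and *bad* otherwise. A sample $\xi_{t,i}$ is independent of $S_t-\xi_{t,i}$, so a union bound gives
$$\mathbb P(\text{bad})\lesssim b\theta^\beta,\qquad\theta\,\mathbb E[|S_t|;\text{bad}]\lesssim\theta b(\theta^{\beta-1}+\sqrt b\,\theta^\beta)\lesssim b\theta^\beta.\tag{10}$$
Append an artificial good step from $x_T$ to $x_{T+1}$. Let $\mathcal B$ record which steps are bad, together with their noise sums. Given $\mathcal B$, the noise sums of the good steps are independent with density $p_b$. Put $u(x):=(1+|x-x_0|)^{-d}$ and
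$$Z:=\mathbb E\Big[u(x_{T+1})\prod_{t=0}^T\big(1+b(U(x_t)-s)\big)\ \Big|\ \mathcal B\Big].$$

Cut time into blocks, each consisting of $j$ bad steps followed by a maximal run of $n+1\ge1$ good steps. Only the first block can have $j=0$. Let $z$ be the total noise of the bad steps of a block. The operator of that block is $BQ^n$, where
$$|Bv(x)|\le2^{j+1}\sup_{|y|\le(j+1)\sqrt b}(p_b*|v|)(x-z+y).$$
Cover this ball by $C^{j+1}$ balls of radius $\sqrt b$. Lemma A.2, together with Cauchy–Schwarz for the second bound, gives
$$\|Bv\|\le C^{j+1}e^{\theta|z|}\|v\|,\qquad|Bv(x_0)|\le C^{j+1}e^{\theta|z|+\theta V(x_0)}\|v\|.$$
We have $\|u\|\lesssim e^{-\theta\inf V}$ and $\log(1/s)\lesssim\Lambda$. Multiplying the block bounds and applying Lemma A.4,
$$\log Z\le\theta(V(x_0)-\inf V)+C\Lambda(1+\#\{\text{bad steps}\})+\theta\sum_{t\text{ bad}}|S_t| .$$

Now bound $\log Z$ from below by Jensen's inequality, and take expectations. We use (10), the inequality $\log(1+b(U-s))\ge bU/2-2bs$, and the bound $\mathbb E\log(1+|x_{T+1}-x_0|)\lesssim\log(T/\theta)$. The result is
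$$\frac{b\theta^2}8\sum_{t<T}\mathbb E|\nabla V(x_t)|_R^2\le\theta(V(x_0)-\inf V)+2bsT+C\log(T/\theta)+CbT\theta^\beta\Lambda .$$
Multiply by $8L_f^2/(b\theta^2T)$. Substituting
$$\theta(V(x_0)-\inf V)=\frac{b(f(x_0)-\inf f)}{\eta\tau^2},\qquad\frac{L_f}{\theta R}=\frac{\eta\tau^2}{b\delta}$$
proves the theorem. ∎

## Appendix B. Proof of Theorem 5.1

Take $g=\nabla f$. Rescale as in Section A.1, and then by a further length $\ell>0$ of our choice. SGD on a function $W$ becomes
$$u_{n+1}=u_n-h\nabla W(u_n)+\zeta_n,\qquad h:=b\theta/\ell,\qquad\zeta_n:=-S_n/\ell.\tag{11}$$
We start at a point of differentiability. Later iterates have densities, so the other points play no role.

We repeatedly use the following fact. If $\Phi$ is the sum of a linear function and a bounded one, then almost surely
$$\frac{\Phi(u_n)}n-\frac1n\sum_{i<n}\mathbb E[\Phi(u_{i+1})-\Phi(u_i)\mid u_i]\longrightarrow0.\tag{12}$$
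This follows from the strong laws for i.i.d. variables and for bounded martingale differences.

### B.1 Lemmas for the proof of Theorem 5.1

The first lemma converts uphill motion in one direction into a persistent gradient in another.

**Lemma B.1.** *Let $W$ be $\frac12$-Lipschitz and constant along a unit vector $e_0$. Suppose that $W(u)-a\cdot u$ is bounded for some $a\in\mathbb R^d$. If (11) satisfies $\liminf_n a\cdot u_n/n\ge2h\epsilon^2$ almost surely, with $0<\epsilon\le1/2$, then SGD climbs at level $\epsilon$.*

*Proof.* Necessarily $|a|\le1/2$ and $a\perp e_0$. Put
$$L(u):=(a+\epsilon e_0)\cdot u,\qquad V(u):=W(u)-a\cdot u+\max\{L(u),0\}.$$
This function is $1$-Lipschitz and bounded below. On $\{L>0\}$, it equals $W(u)+\epsilon e_0\cdot u$.

Run the recursion on the latter function over the whole space. Its component orthogonal to $e_0$ follows (11), and $e_0\cdot u_n/n\to-h\epsilon$. Thus $\liminf_n L(u_n)/n\ge h\epsilon^2$, and $\inf_nL(u_n)>-\infty$ almost surely.

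Shifting $u_0$ along $e_0$ shifts the whole trajectory. After a large enough shift, with probability at least $1/2$, every $L(u_n)$ exceeds the rescaled radius $\delta$. On this event, the trajectory is that of SGD on $V$, and $V(u_n)\to\infty$. Moreover, every gradient within that radius of an iterate has $e_0$-component $\epsilon$. ∎

The next lemma is a corrector expansion of the kind used in periodic homogenization (Bensoussan et al., 1978). Let $\phi(k):=\mathbb Ee^{ik\cdot\zeta}$. Let $\mathsf K$ be the Fourier multiplier $\phi/(1-\phi)$ at nonzero frequencies, and $0$ on constants. For a real trigonometric polynomial $v$ and a unit vector $e$ in the span of its frequencies, define
$$F_1:=-\partial_ev,\qquad F_2:=-\nabla v\cdot\nabla\mathsf KF_1,\qquad F_3:=-\nabla v\cdot\nabla\mathsf KF_2+\tfrac12\nabla^2(\mathsf KF_1)[\nabla v,\nabla v].$$
Let $m_j$ be the constant Fourier coefficient of $F_j$.

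**Lemma B.2.** *Suppose that $|\nabla v|\le1/4$ and that the frequencies of $v$ span a proper subspace. Let $N\ge1$ bound $|\mathsf K|$ on all sums of at most three frequencies of $v$, and assume $hN\le1$. There are $c,C>0$, depending only on $v$, such that SGD climbs at level $c\epsilon_0$ whenever*
$$\epsilon_0:=h|m_2|+h^2|m_3|-C(hN)^3>0 .$$

*Proof.* Replacing $e$ by $-e$ reverses both $m_2$ and $m_3$, whereas replacing $v$ by $-v$ reverses only $m_3$. So we may assume $m_2,m_3\ge0$. Put
$$\Psi(u):=e\cdot u+\sum_{j=1}^3h^j\mathsf KF_j,\qquad\Phi:=\Psi+\sum_{j=1}^3h^j(F_j-m_j).$$
Then $\mathbb E\Phi(u+\zeta)=\Psi(u)$ and $|\nabla\Psi|=O(1)$. Since $m_1=0$, Taylor's formula gives
$$\Psi(u-h\nabla v(u))-\Phi(u)=h^2m_2+h^3m_3+O(h^4N^3)\ge h\epsilon_0 .$$
Take $W(u):=v(u)+c'\epsilon_0\,e\cdot u$, with $c'>0$ small. It is $\frac12$-Lipschitz because $\epsilon_0=O(1)$. The tilt changes the expected increment of $\Phi$ by at most $h\epsilon_0/2$. By (12), $\liminf_ne\cdot u_n/n\ge h\epsilon_0/2$, and Lemma B.1 applies. ∎

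We need two instances of $m_2$ and $m_3$. In both, $A>0$ is a small fixed amplitude. For $v=A\cos(k\cdot u)$ and $e=k/|k|$,
$$|m_2|=\frac{A^2|k|^3}2\,\frac{|\operatorname{Im}\phi(k)|}{|1-\phi(k)|^2}.\tag{13}$$
Next, let $v=A\sum_{j=1}^3\sin(k_j\cdot u)$. Assume that, up to order and overall sign, $k_1+k_2+k_3=0$ is the only vanishing sum of three vectors from $\{\pm k_j\}$. Expanding in exponentials gives
$$m_3=\frac{A^3}4\operatorname{Re}\sum_{(i,j,l)}\mathsf K(k_l)\,(k_l\cdot e)(k_j\cdot k_l)\Big(\frac{k_i\cdot k_l}2-|k_i|^2\,\overline{\mathsf K(k_i)}\Big),\tag{14}$$
where the sum runs over the permutations of $(1,2,3)$.

The third lemma covers noise that is small compared with one step.

**Lemma B.3.** *If $\mathbb P(|e\cdot S_0|>b\theta/24)\le1/8$ for some unit vector $e$, then SGD climbs at an absolute constant level.*

*Proof.* Work in the coordinate $e$, and choose $\ell$ so that $h=3$. For $n\in\mathbb Z$, let $q(u):=n+1$ if $|u-n|\le1/8$, and $q(u):=n-1$ if $1/8<|u-n|<1/2$. Define $W'(u):=(u-q(u))/3$. This derivative is periodic, is bounded by $1/2$, and has mean $1/6$.

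Now $u_{n+1}=q(u_n)+\zeta_n$, so $q(u_n)$ is a random walk with increments $q(\zeta_n)$. Their mean is
$$\mathbb E[q(\zeta)-\zeta]\ge\tfrac78\cdot\tfrac78-\tfrac32\cdot\tfrac18>\tfrac12 .$$
Apply Lemma B.1. ∎

For heavy tails, put
$$\bar F(t):=\mathbb P(|\xi|>t),\qquad\psi_m(z):=\min\{|z|^m,|z|\},\qquad s_m:=\mathbb E\psi_m(|\xi|/\ell),\qquad\kappa:=\ell s_2/\theta .$$

**Lemma B.4.** *For $m\ge2$ and $C_0>0$, there are $\kappa_0,c>0$, depending only on $m$, $C_0$, and $d$, with the following property. If*
$$0<s_m\le C_0\bar F(5\sqrt d\,\ell),\qquad\kappa\le\kappa_0,\qquad\kappa^{(m-2)/2}\le s_m/s_2,\tag{15}$$
*then SGD climbs at level $c\sqrt{\ell s_m/\theta}$ for every $b$.*

*Proof.* Choose a coordinate of $\xi$ whose absolute value exceeds $5\ell$ with probability at least $\bar F(5\sqrt d\,\ell)/d$, and work in that coordinate. Note that $s_m\le s_2$ and $bs_2=\kappa h$.

*Step 1: the batch noise.* Split each sample at magnitude $\ell$ and center both parts. Apply Rosenthal's inequality to the small parts and the triangle inequality to the large parts. This gives
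$$\mathbb E\psi_j(\zeta)\lesssim(bs_2)^{j/2}+bs_j\qquad(j=2,m).$$
If $h\ge\sqrt\kappa$, Markov's inequality gives $\mathbb P(|\zeta|>h/24)\lesssim\sqrt\kappa$. Lemma B.3 then proves the claim, because $\ell s_m/\theta\le\kappa\le1$. So assume $h<\sqrt\kappa$. By (15),
$$\mathbb E\psi_2(\zeta)\lesssim bs_2,\qquad\mathbb E\psi_m(\zeta)\lesssim bs_m .$$

Consider the event that exactly one sample exceeds $5\ell$ in absolute value, while the others have a sum of absolute value at most $\ell$. Since $bs_2$ is small, this event shows that $\mathbb P(|\zeta|\ge4)\gtrsim bs_m$.

Let $\mathcal J:=[7/4,9/4]+4\mathbb Z$. For $|z|\ge4$, the set of $\lambda\in[1,2]$ with $\lambda z\in\mathcal J$ has measure at least $1/16$. Hence, after replacing $(h,\zeta)$ by $(\lambda h,\lambda\zeta)$ for a suitable $\lambda$, we may assume
$$\mathbb P(\zeta\in\mathcal J)\gtrsim bs_m .$$
This replacement is a change of the unit of length. We keep the numbers $s_j$ and $\kappa$ unchanged, and the estimates above are affected only in their constants.

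*Step 2: the iterates stay near the wells.* Let $W'$ have period $4$, with $W'=1/2$ on $(0,1)$ and $W'=-1/12$ on $(1,4)$. Its mean is $1/16$, and its wells are the points of $4\mathbb Z$. Let $r$ be the $4$-periodic function equal to $u$ on $[0,1]$ and to $(4-u)/3$ on $[1,4]$. Put $y:=u-hW'(u)$.

Either the step from $u$ to $y$ lowers $r$ by at least $h/36$, or it crosses a well and $r(y)\le h$. In both cases,
$$r(y)^m\le r(u)^m-ch\,r(y)^{m-1}+Ch^m .$$
The corners of $r^m$ are concave, so $(r^m)''\le Cr^{m-2}$ as a distribution. Since $\mathbb E\zeta=0$,
$$\mathbb E\,r(y+\zeta)^m\le r(y)^m+C\kappa h\,r(y)^{m-2}+Cbs_m .$$
Combine these inequalities, apply Young's inequality to the term containing $r^{m-2}$, and use (12) and (15). Almost surely,
$$\limsup_n\frac1n\sum_{i<n}r(y_i)^{m-1}\lesssim\kappa^{m-1}+h^{m-1}+\frac{bs_m}h\lesssim\sqrt\kappa\,\frac{s_m}{s_2}.\tag{16}$$

*Step 3: large jumps go uphill.* Take a smooth nondecreasing $\Phi$ with $\Phi(0)=0$ and $\Phi(u+4)=\Phi(u)+1$, whose derivative is supported in $[5/4,7/4]+4\mathbb Z$. Then
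$$\Phi(y)\ge\Phi(u),\qquad\Phi(z)+\Phi(-z)\ge\mathbf 1_{\mathcal J}(z).$$
Choose the orientation of the coordinate so that $\mathbb E\Phi(\zeta)\ge\mathbb E\Phi(-\zeta)$.

The periodic function $\Gamma(y):=\mathbb E\Phi(y+\zeta)-\Phi(y)$ then satisfies $\Gamma(0)\gtrsim bs_m$. For $|y|\le1/4$, we have $|\Gamma'(y)|\lesssim\mathbb P(|\zeta|\ge1)\lesssim bs_m$. So $\Gamma\gtrsim bs_m$ on a fixed neighborhood of the wells. Everywhere, $\Gamma\ge-C\,\mathbb E\psi_2(\zeta)\ge-Cbs_2$. Therefore
$$\Gamma(y)\ge c\,bs_m-C\,bs_2\,r(y)^{m-1}.$$
By (12) and (16), for small $\kappa_0$,
$$\liminf_n u_n/n\gtrsim bs_m\asymp h\,\ell s_m/\theta .$$
Lemma B.1 finishes the proof. ∎

### B.2 Proofs of the four cases

**Case (a).** Take $\ell=\sqrt b$, so that $h=\sqrt b\,\theta$. Work in one coordinate, whose variance is $\sigma^2>0$.

The characteristic function of one sample has modulus at most $(1+ck^2)^{-2}$ for some $c>0$. Indeed, its modulus decreases quadratically near $0$, is below $1$ elsewhere, and decays faster than every power. Bernoulli's inequality then gives
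$$|\phi(k)|\le(1+ck^2/b)^{-2b}\le(1+ck^2)^{-2}.$$
So, uniformly in $b$, the multiplier $\mathsf K$ is bounded outside any neighborhood of $0$, and $k^2\mathsf K(k)\to0$ as $|k|\to\infty$. Also, $k^2\mathsf K(k)\to2/\sigma^2$ as $k\to0$, uniformly in $b$.

In one dimension, (14) reads
$$m_3=\frac{A^3}4k_1k_2k_3\operatorname{Re}\Big(\sum_lk_l^2\mathsf K(k_l)-\sum_{i\ne l}k_ik_l\overline{\mathsf K(k_i)}\mathsf K(k_l)\Big).$$
Fix a small $k_1$. Then take $k_2=jk_1$ and $k_3=-(j+1)k_1$, with $j$ a large fixed integer. The term $k_1^2\mathsf K(k_1)$ dominates the bracket, so $|m_3|\gtrsim1$ and $N=O(1)$, uniformly in $b$. Lemma B.2 proves the claim when $b\theta^2\le c_0$, for a small constant $c_0$.

When $b\theta^2\ge C_0$, for a large constant $C_0$, Chebyshev's inequality and Lemma B.3 apply. In the remaining range, use the example for $\theta'=\sqrt{c_0/b}$. This amounts to lowering the Lipschitz constant by the factor $\theta'/\theta\ge\sqrt{c_0/C_0}$, which changes the level only by that factor.

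**Case (b).** Choose orthonormal eigenvectors of the covariance $\Sigma$ with eigenvalues $\sigma_1^2\ne\sigma_2^2$. In their plane, take
$$k_1=(2,0),\qquad k_2=(-1,1),\qquad k_3=(-1,-1),\qquad e=(1,0).$$
For a small constant $a>0$, put $\ell:=a/\theta$ and $n:=\ell^2/b$. Then $h=a/n$.

As $n\to\infty$, we have $\mathsf K(k)/n\to2/(k^\top\Sigma k)$ for each $k\ne0$, uniformly in $b$. Put $r_1:=2/\sigma_1^2$ and $r_2:=4/(\sigma_1^2+\sigma_2^2)$. Formula (14) gives
$$m_3/n^2\longrightarrow\tfrac12A^3r_2(r_1-r_2)\ne0 .$$
Since $N=O(n)$, we have $\epsilon_0\ge ca^2-Ca^3$ for all large $n$. Fix $a$ small. Lemma B.2 proves the claim when $b\theta^2$ is below a constant, and case (a) covers the rest.

**Case (c).** If $b=1$ and $\mu$ is not symmetric, take $\ell=1$ and any $k$ with $\operatorname{Im}\phi(k)\ne0$. By (13), $\epsilon_0\ge c\theta-C\theta^3$, and Lemma B.2 applies.

If $\mu$ is skewed in direction $e$, take $\ell=\sqrt b$ and $k=ae$, with $a>0$ small and fixed. The third-order expansion of the logarithm of the characteristic function gives $|\operatorname{Im}\phi(k)|\gtrsim b^{-1/2}$, uniformly in $b$. As in case (a), $N=O(1)$. Hence
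$$\epsilon_0\ge c\theta-C(b\theta^2)^{3/2}.$$
This is at least $c\theta/2$ when $b\le1/\theta$ and $\theta$ is small. For $b>1/\theta$, use case (a).

**Case (d).** Fix $1<\alpha_1<\alpha<\alpha_2<m$. We select scales by the Pólya peak argument (see Drasin and Shea, 1972). By the definition of $\alpha$, the function $t^{\alpha_1}\bar F(t)$ is bounded and $t^{\alpha_2}\bar F(t)$ is unbounded. For large $R$, choose $\ell'$ at which
$$\bar F(t)\min\{(t/R)^{\alpha_1},(t/R)^{\alpha_2}\}$$
is at least half of its supremum. Then, for all $t>0$,
$$\bar F(t\ell')\le2\bar F(\ell')\max\{t^{-\alpha_1},t^{-\alpha_2}\}.$$
Moreover,
$$\ell'^{\,\alpha_2}\bar F(\ell')\ge\tfrac12\sup_{t\le R}t^{\alpha_2}\bar F(t)\longrightarrow\infty\qquad(R\to\infty).$$
Put $\ell:=\ell'/(5\sqrt d)$, and integrate the first bound against $\psi_m'$. We obtain a sequence $\ell\to\infty$ along which
$$\ell^{-\alpha_2}\lesssim s_m\lesssim\bar F(5\sqrt d\,\ell).\tag{17}$$
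If $\mu$ has a power tail, (17) holds for all large $\ell$.

If $\alpha<2$, take $m=2$ and $\theta:=\ell s_2/\kappa_0$. This is a continuous function of $\ell$, and it tends to $0$ because $\mathbb E|\xi|<\infty$. Conditions (15) hold, and Lemma B.4 gives a constant level.

If $\alpha\ge2$, fix a small $\nu'>0$. Take $\alpha_2=\alpha+\nu'$ and $\theta=\ell^{-1+\nu'}$. Since $s_2\lesssim\ell^{-2+\nu'/2}$, we have $\kappa\lesssim\ell^{-\nu'/2}$. Choose $m$ with $\nu'(m-2)/4>\alpha_2$. Then (17) implies (15) for large $\ell$, and
$$\ell s_m/\theta\gtrsim\ell^{2-\alpha-2\nu'}=\theta^{(\alpha-2+2\nu')/(1-\nu')}.$$
Lemma B.4 proves the claim once $\nu'$ is small enough in terms of $\nu$. ∎

## Appendix C. Proof of Theorem 3.1

*Upper bounds.* We always have $\epsilon_*\le1$, which suffices when $\gamma=0$. If $\gamma>0$, Theorem 4.1 applies to every $\beta\in(2,2+2\gamma)$. Letting $T\to\infty$ and then $\eta\to0$ gives
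$$\epsilon_*(\theta,b)\le C\big(\theta^{(\beta-2)/2}+b\theta^2\big)\log^2(1/\theta),$$
uniformly in $b$. Letting $\beta\uparrow2+2\gamma$ proves the upper bounds on $\epsilon_*$ in (i) and (iii).

*Lower bounds.* Part (ii) follows from Theorem 5.1(b) and (d). For (i) and (iii), the term $\theta^\gamma$ comes from one of the following cases of Theorem 5.1:

- case (d), if $\alpha\le2$ or $\gamma=(\alpha-2)/2$;
- case (b), if $\alpha>2$ and $\mu$ is not isotropic;
- case (c), if $\alpha>4$ and $\mu$ is isotropic but not symmetric;
- case (a), if $\gamma=2$.

These cases cover Definition 3.2. In (i), a sequence $\theta\to0$ suffices. Under the hypotheses of (iii), the bounds hold for all small $\theta$ and all $b$.

Finally, if $\gamma>0$, the variance is finite, and case (a) supplies the term $\min\{1,b\theta^2\}$. If $\gamma=0$, that term does not affect the formula. ∎
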